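# Towards Provable Open-World Recommendation: Induction Matches Matrix Factorization with a Near-Optimal Key Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive collaborative filtering trains embeddings for a small set of *key* entities, freezes them, and embeds everyone else from their ratings with the keys. We prove that this can be done with vanishing loss of accuracy, even when the user and the item are both new. The model has two stages: a convex matrix factorization of the keys, with a log-determinant penalty and random weights, followed by one ridge regression per new entity. For every observation pattern and all bounded ratings, it reproduces in mean square the predictions of regularized matrix factorization trained on the whole data set. If entities have $\Delta$ ratings on average, a fraction $\tilde O(d/\Delta)$ of them suffices as keys to compete with the best bounded rank-$d$ matrix at any fixed accuracy. The hidden factor is independent of the numbers of users and items. Every inductive method needs a fraction $\Omega(d/\Delta)$. The proof treats a new entity as a key of weight zero and reaches that weight by analytic continuation.

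## 1 Introduction

A recommender system predicts missing entries of a user-item rating matrix. The standard tool is matrix factorization (MF), which gives each user and item a vector and predicts by dot products. Two demands on such a system pull in opposite directions.

The first is that *the system should be as accurate as a factorization trained on all the data*. This transductive benchmark is well understood. For $n$ entities, about $dn$ ratings suffice to compete with bounded rank-$d$ matrices under any sampling distribution (Srebro & Shraibman, 2005).

The second is that *a user or item that was absent from training should receive an embedding without retraining*. Wu et al. (2021) call this open-world recommendation. Their model, IDCF, factorizes the ratings of key users and represents other users through the resulting meta latents. They show that suitable combination weights exist, and they bound the generalization gap for query users who take part in training. Both results keep the item set fixed. The number and choice of keys are studied empirically, and the extension to general new entities is left as an outlook.

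This leads to the question of the present paper: *how many keys does an inductive model need to match transductive MF, if users and items may both be new and nothing is assumed about the data?*

The hard case is a new user paired with a new item. Each has been fitted to the keys, but no term of any objective relates them to each other. Moreover, rank-$d$ embeddings can have squared length $\sqrt d$ while their dot products are of order one. A small error in the embeddings can therefore ruin the prediction.

We determine the answer as a function of the rank, up to logarithmic factors. Our contributions are the following.

1) We give an inductive model whose predictions approach those of regularized MF on the full rating graph (Theorem 1). We assume no low-rank ground truth, incoherence, spectral gap, or randomness of the observation pattern.

2) For average degree $\Delta$ and fixed accuracy, $\tilde O(nd/\Delta)$ keys suffice to compete with rank $d$, using embeddings of width $\tilde O(d)$ (Corollary 1). Conversely, $\Omega(nd/\Delta)$ keys are necessary (Theorem 2). On regular graphs, a new entity thus needs only about $d$ ratings with keys.

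3) The result is specific to the prediction function. For a general backbone, the number of keys can be forced to grow quadratically in the embedding size (Theorem 3).

## 2 Background

The data form a bipartite graph on a set $\mathcal V$ of $n$ *entities*, namely users and items. Its edge set $\Omega$ has size $T\ge1$, and each edge $e=\{u,i\}$ carries a rating $r_e\in[-1,1]$. The graph and the ratings are arbitrary and fixed. Put
$$\Delta=2T/n,\qquad D_v=\max\{\deg v,\Delta\},\qquad\text{so that}\quad \sum_vD_v\le4T.$$

For $\lambda\in(0,1]$, transductive MF with degree-weighted regularization solves
$$F^*=\min_{(z_v)}\ \sum_{\{u,i\}\in\Omega}\big(r_{ui}-\langle z_u,z_i\rangle\big)^2+\lambda\sum_vD_v\|z_v\|^2 \tag{1}$$
over vectors of unrestricted dimension. This is matrix completion with a smoothed weighted trace norm (Foygel et al., 2011). Let $X^*$ be the Gram matrix of a solution. The fitted values $X^*_e$, $e\in\Omega$, are unique by strict convexity.

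The quantity $\lambda^{-2}$ plays the role of the rank. Let $L_d$ be the least mean squared error on $\Omega$ of a matrix with rank at most $d$ and entries in $[-1,1]$. Every such matrix has a factorization with all $\|z_v\|^2\le\sqrt d$, by John's theorem (Linial et al., 2007). Hence
$$\frac1T\sum_{e\in\Omega}(r_e-X_e^*)^2\le\frac{F^*}{T}\le\min\{1,\ L_d+4\lambda\sqrt d\}. \tag{2}$$

An *inductive* model selects a key set $\mathcal K\subseteq\mathcal V$ and calls the other entities *new*. The embedding of a new entity may depend only on its own ratings with keys and on a frozen model of the keys. In particular, ratings between two new entities are never used.

## 3 Methodology

Fix a budget $\delta\le\Delta$ and define
$$\theta=\frac1{\lambda\sqrt\delta},\qquad \tau=\frac{\Delta^2}{\delta\theta},\qquad \rho_v=\min\Big\{1,\frac{\delta D_v}{\Delta^2}\Big\}.$$
Each entity $v$ becomes a key independently with probability $\rho_v$, so active entities are preferred and
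$$\mathbb E|\mathcal K|\le 2n\delta/\Delta.$$
On a regular graph, $\delta$ is the expected number of ratings that an entity has with keys.

Each entity also receives a weight $\xi_v$ of mean one:

- An entity with $\rho_v=1$ is called a *hub* and has $\xi_v=1$.
- Any other key has $\xi_v=2s_v/\rho_v$, where $s_v$ is independent and uniform on $(0,1]$.
- A new entity has $s_v=\xi_v=0$.

The random factors $s_v$ create keys of arbitrarily small weight. These connect the trained entities to the new ones in the analysis.

### 3.1 Matrix Factorization Model

Let $M$ be the diagonal matrix on $\mathcal K$ with entries $M_v=\lambda\xi_vD_v/\tau$. Pretraining minimizes
$$\Phi_\xi(K)=\sum_{\substack{\{v,w\}\in\Omega\\ v,w\in\mathcal K}}\xi_v\xi_w(r_{vw}-K_{vw})^2+\tau\big[\operatorname{tr}(MK)-\log\det(MK)-|\mathcal K|\big] \tag{3}$$
over positive definite matrices $K$ indexed by $\mathcal K$. The loss and the trace form an unbiased estimate of the objective in (1). The log-determinant limits the influence of each key.

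The minimizer $\hat K$ exists and is unique. The meta latents $x_v$, $v\in\mathcal K$, are the columns of $\hat K^{1/2}$. They are never changed afterwards.

### 3.2 Inductive Relation Model

A new user or item $v$ is embedded by ridge regression on its key neighbors:
$$x_v=\arg\min_x\ \sum_{w\in\mathcal K,\ w\sim v}\xi_w\big(r_{vw}-\langle x,x_w\rangle\big)^2+\lambda D_v\|x\|^2. \tag{4}$$
Thus $x_v=\sum_wc_{vw}x_w$ is a combination of meta latents, with relation weights $c_{vw}=\xi_w(r_{vw}-\langle x_v,x_w\rangle)/(\lambda D_v)$. These weights take the place of the attention network of IDCF. New entities do not interact, so they can be embedded in any order.

**Theoretical Justification.** For $e=\{u,i\}$, let $\hat r_e=\langle x_u,x_i\rangle$ be the prediction when the loss term of $e$ is withheld from (3) and (4). The numbers $D_v$ and $\Delta$ are kept fixed. Averaging over $e$ gives the test error on a random held-out rating. If $u$ and $i$ are both new, withholding $e$ changes nothing.

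**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any rating graph, any $\lambda\in(0,1]$, and any $\delta$ with $2^{16}\lambda^{-2}\le\delta\le\Delta$. Then*
$$\frac1T\sum_{e\in\Omega}\mathbb E\,(\hat r_e-X_e^*)^2\ \le\ C\,k^8\,\frac{\log(\lambda\sqrt\delta)}{\lambda\sqrt\delta},\qquad k=\left\lceil\frac{\log\delta}{\log(\lambda\sqrt\delta/128)}\right\rceil\le\lceil\log_2\delta\rceil.$$
*The bound remains true if each term is conditioned on any event of positive probability determined by the weights of its two endpoints, such as the event that both are new.*

The inductive model therefore makes nearly the same predictions as the fully retrained one, as soon as $\delta$ exceeds $\lambda^{-2}$ by a polylogarithmic factor. The bound involves neither $n$ nor $T$. If $\delta\ge\lambda^{-2-c}$ for a fixed $c>0$, then $k$ is bounded.

**Corollary 1.** *Let $d\ge1$ and $\epsilon\in(0,1)$. Set $\lambda=\epsilon/(12\sqrt d)$ and $\delta=C'd\,\epsilon^{-6}\log^{18}(4d/\epsilon)$, for a large absolute constant $C'$. On every rating graph with $\Delta\ge\delta$, the model uses at most $2n\delta/\Delta$ keys in expectation and satisfies*
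$$\frac1T\sum_{e\in\Omega}\mathbb E\,(r_e-\hat r_e)^2\le L_d+\epsilon.$$
*This still holds if all embeddings are projected by a common Gaussian matrix to $O(\delta/\epsilon^2)$ dimensions and predictions are clipped to $[-1,1]$.*

**Optimality.** The dependence on $n$, $\Delta$ and $d$ is optimal up to logarithms, even among predictors that use no embeddings.

**Theorem 2.** *Suppose that $d$ divides $\Delta$ and $2\Delta$ divides $n$. There are a $\Delta$-regular graph and a distribution on $\pm1$ rating matrices of rank at most $d$ with the following property. Let $\mathcal K$ be independent of the ratings. Then every predictor that uses only ratings with a key endpoint has expected mean squared error at least*
$$1-\frac{2\Delta}{nd}\,\mathbb E|\mathcal K|.$$

Taking $\lambda=1/(100\sqrt d)$ in (2) shows that a condition $\delta\gtrsim\lambda^{-2}$ is also necessary in Theorem 1.

IDCF is designed to work with an arbitrary prediction function, or *backbone*. The next result shows that Corollary 1 has no analogue in that generality.

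**Theorem 3.** *For every $b$ there is a backbone with $b$-bit embeddings and fixed side features for which the following holds. On every complete bipartite graph there is a distribution of features and binary ratings that the backbone can fit exactly. However, every inductive scheme for this backbone that uses at most $b^2/2$ key users, chosen independently of the data, errs on each pair of new entities with probability at least $1/8$.*

### 3.3 Model Optimization

Pretraining is a self-concordant convex program on the keys alone, and adaptation solves one linear system per new entity. Our statements concern the exact solutions.

On a regular graph, pretraining reads $n\delta^2/(2\Delta)$ ratings in expectation. The whole procedure reads $O(n\delta)$ of the $n\Delta/2$ ratings. On any graph with $\Delta=\Omega(n)$, there are only $O(\delta)$ keys in expectation, however large the system is.

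## 4 Comparison with Existing Works

**Inductive Collaborative Filtering.** Embedding a newcomer against frozen factors is the classical fold-in heuristic (Berry et al., 1995). Tragas et al. (2018) generate user and item embeddings from small sets of prototypes. The key/query framework used here is that of Wu et al. (2021). To our knowledge, no earlier result guarantees accuracy on pairs of new entities for arbitrary rating graphs with a number of keys near-linear in the rank.

**Representation Learning for New Tasks.** Meta-learning bounds (Maurer et al., 2016; Aliakbarpour et al., 2024) and one-sided matrix completion (Cao et al., 2023) cover new users over a fixed item space. They do not address an item whose own embedding is computed inductively.

**Nyström Methods.** Reconstruction from sampled rows and columns goes back to Williams & Seeger (2001). The closest result for missing data is the divide-and-conquer factorization of Mackey et al. (2011). It assumes an incoherent low-rank signal and uniformly sampled entries. Theorem 1 is a Nyström theorem without either assumption.

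**Subsampling of Optimization Problems.** A random induced subgraph preserves the optimal *value* of near-regular constraint satisfaction problems and of basic semidefinite programs (Barak et al., 2011). Bhaskara et al. (2018) treat Max-Cut on irregular graphs, and our degree-biased sampling follows theirs. Recent work sharpens the dense case (Bei & Wu, 2026; Bender & Krauthgamer, 2026; Bernasconi et al., 2026). Mathieu & Schudy (2008) construct solutions of dense instances by enumerating assignments of a sample and extending them greedily. Theorem 1 extends one convex solution to all entities in parallel. By Theorem 3, an argument that treats embeddings as arbitrary symbols cannot give its dependence on the rank.

**Origins of the Tools.** The penalty in (3) is the LogDet divergence, used for kernel learning by Davis et al. (2007). Christiano (2014) used log-determinant regularization for online matrix prediction. We also use Lindeberg replacement, leave-one-out stability (Bousquet & Elisseeff, 2002), and Markov's polynomial inequality. Random weights are familiar from the Bayesian bootstrap (Rubin, 1981). The new step is to use them to extrapolate from trained entities to untrained ones. Theorem 3 adapts the square-root Merlin–Arthur protocol of Aaronson & Wigderson (2009).

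## 5 Conclusions and Outlook

A frozen factorization of $\tilde O(nd/\Delta)$ keys serves all other users and items nearly as well as retraining, on every rating graph. This number is optimal up to logarithms at fixed accuracy.

We do not claim that the powers of $\epsilon$ and of the logarithm are optimal, and we have not run experiments. The proof requires the squared loss and randomly selected keys. It remains open whether the result extends to cross-entropy, and whether the random factors $s_v$ can be removed.

# Appendix

## A Discussion on Pairs of New Entities

The proof of Theorem 1 first shows that pretraining recovers $X^*$ on pairs of keys. It must then show that a prediction hardly changes when both endpoints are removed from the key set.

A first-order argument is too weak for this. Removing a non-hub key typically changes the Gram matrix by a relative amount $O(\theta)$. Embeddings can have squared length $1/\lambda$, so the resulting bound on the change in a prediction is $O(\theta/\lambda)$. This is small only if $\delta\gg\lambda^{-4}$, which is quadratic in the rank.

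We instead regard the prediction as a function of the factors $(s_u,s_i)$ of its endpoints. It extends holomorphically to a polydisc of radius about $1/\theta$. On $[0,1]^2$ it is therefore close to a polynomial of degree $k=O(\log\delta)$. Accuracy on keys says that this polynomial is close to $X_e^*$ on average over the square. Its low degree forces it to be close everywhere, including at $(0,0)$, where it gives the inductive prediction. The large norms now enter only through $k$.

## B Proofs in Section 3

### B.1 Proof of Theorem 1

The hypotheses give $\delta\ge2^{16}$ and $\delta^{-1/2}\le\theta\le2^{-8}$. We repeatedly use
$$\frac{\tau}{\lambda^2\Delta^2}=\theta,\qquad \frac1{\lambda\theta}=\sqrt\delta,\qquad \xi_v\le\frac{2\Delta}\delta=\frac{2\theta\tau}\Delta,\qquad \operatorname{Var}\xi_v\le\frac{2\theta\tau}{D_v}. \tag{5}$$
A hub has $D_v\ge\theta\tau$. Any other entity has $\xi_vD_v=2s_v\theta\tau$. Setting $z_v=0$ in (1) shows that $\lambda D_vX^*_{vv}\le\deg v$, so $|X^*_e|\le1/\lambda\le\sqrt\delta$.

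Formula (3) makes sense for every $\xi\in[0,\infty)^{\mathcal V}$, with $\mathcal K$ the support of $\xi$. Write $F(\xi)=\min\Phi_\xi$.

Each objective below is $-\tau\log\det K$ plus a smooth convex function. Its Hessian $\mathcal H$ therefore satisfies $\langle J,\mathcal HJ\rangle\ge\tau\operatorname{tr}(K^{-1}JK^{-1}J)$ for symmetric $J$. Consequently
$$0\le\langle J,\mathcal H^{-1}J\rangle\le\tau^{-1}\operatorname{tr}(JKJK). \tag{6}$$
By the implicit function theorem, the minimizers depend smoothly on the parameters that we vary.

#### Eliminating one entity

Fix $v$. Let $S=\mathcal K\setminus\{v\}$, let $\Phi_S$ be the objective (3) on $S$, and let $N_v=\sum_{w\sim v}\xi_w$. For a positive definite $K_S$ indexed by $S$, define
$$c_v(K_S)=\min_{y\in\mathbb R^S}\ \sum_{w\in S,\ w\sim v}\xi_w(r_{vw}-y_w)^2+\lambda D_v\,y^\top K_S^{-1}y. \tag{7}$$
The function $y^\top K_S^{-1}y$ is jointly convex, so $c_v$ is convex. It is also smooth. Comparing the minimizer $y$ with $0$ gives
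$$\lambda D_v\,y^\top K_S^{-1}y\le N_v. \tag{8}$$

**Lemma 1.** *For every $\xi_v\ge0$,*
$$F(\xi)=\min_{K_S}\big[\Phi_S(K_S)+\xi_vc_v(K_S)\big]\qquad\text{and}\qquad\frac{\partial^2F}{\partial\xi_v^2}\ge-\frac{N_v^2}{\tau}.$$
*If $\xi_v>0$, the minimizer of $\Phi_\xi$ satisfies*
$$\xi_vK_{vv}\le\frac{\tau+\xi_vN_v}{\lambda D_v}. \tag{9}$$
*Inequality (9) remains true if some loss terms receive smaller nonnegative weights. Deleted edges may be omitted from $N_v$.*

*Proof.* The formula for $F$ is trivial if $\xi_v=0$. Otherwise parametrize $K$ by its block $K_S$, the column $y=K_{S,v}$, and the Schur complement $\sigma=K_{vv}-y^\top K_S^{-1}y>0$. Since $\det K=\sigma\det K_S$, the objective is the sum of three terms:

- $\Phi_S(K_S)$;
- $\xi_v$ times the expression minimized in (7);
- $\tau[M_v\sigma-\log(M_v\sigma)-1]$.

The last term has minimum $0$, at $\sigma=1/M_v$. This proves the formula for $F$. Together with (8), it gives (9). The same computation applies with smaller loss weights.

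Next, $\nabla c_v=-\lambda D_vhh^\top$, where $h=K_S^{-1}y$. Differentiating the optimality condition in $\xi_v$ and using (6) and (8),
$$\frac{\partial^2F}{\partial\xi_v^2}=-\langle\nabla c_v,\mathcal H^{-1}\nabla c_v\rangle\ge-\frac{(\lambda D_v\,h^\top K_Sh)^2}{\tau}\ge-\frac{N_v^2}\tau.\qquad\square$$

#### Accuracy on pairs of keys

**Lemma 2.** *With sums over the edges $e=\{u,i\}$ inside $\mathcal K$,*
$$\mathbb E\sum_e\xi_u\xi_i(\hat K_e-X_e^*)^2\le3T\theta\log\frac1\theta,\qquad \mathbb E\sum_e\xi_u\xi_i(r_e-\hat K_e)^2\le T.$$

*Proof.* Let $K^\circ=X^*_{\mathcal K}+M^{-1}$, where $X^*_{\mathcal K}$ is the principal submatrix on the keys. This matrix agrees with $X^*$ off the diagonal. Its penalty in (3) is
$$\tau\big[\operatorname{tr}(MX^*_{\mathcal K})-\log\det(I+MX^*_{\mathcal K})\big]\le\lambda\sum_v\xi_vD_vX^*_{vv}.$$
The weights are independent with mean one, so $\mathbb E\,\Phi_\xi(K^\circ)\le F^*\le T$. The penalty in (3) is nonnegative, so this proves the second claim.

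The loss is quadratic, the penalty is convex, and $\nabla\Phi_\xi(\hat K)=0$. Hence $\Phi_\xi(K^\circ)-F(\xi)\ge\sum_e\xi_u\xi_i(\hat K_e-X^*_e)^2$. It remains to bound $F^*-\mathbb EF(\xi)$, which we do in two steps.

*Replacing the weights by one.* Replace the weights one at a time. When $\xi_v$ is replaced, it is independent of the other weights, each of which is either $1$ or its original random value. By (5),
$$\mathbb EN_v^2\le(\deg v)^2+\frac{2\Delta}\delta\deg v\le2D_v\deg v.$$
Expand $F$ to second order around $\xi_v=1$. The linear term has mean zero, so Lemma 1 gives
$$F(\mathbf 1)-\mathbb EF(\xi)\le\sum_v\frac{\operatorname{Var}\xi_v}{2\tau}\cdot2D_v\deg v\le4\theta T. \tag{10}$$

*Removing the log-determinant.* Let $D=\operatorname{diag}(D_v)$. Let $R^*$ be the symmetric matrix equal to $r_e-X_e^*$ on edges and to zero elsewhere. The optimality conditions for (1) are $R^*\preceq\lambda D$ and $\langle\lambda D-R^*,X^*\rangle=0$. They imply
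$$F^*=\sum_{e\in\Omega}\big(2R_e^*r_e-(R_e^*)^2\big).$$

Put $R=(1-\theta)R^*$ and $Z=\lambda^{-1}D^{-1/2}RD^{-1/2}$. Then $Z\preceq(1-\theta)I$ and $\operatorname{tr}Z=0$. Use $(r_e-K_e)^2\ge2R_e(r_e-K_e)-R_e^2$, and substitute $Y=M^{1/2}KM^{1/2}$ with $M=\lambda D/\tau$. This gives
$$\begin{aligned}\Phi_{\mathbf 1}(K)&\ge\sum_e(2R_er_e-R_e^2)+\tau\big[\operatorname{tr}((I-Z)Y)-\log\det Y-n\big]\\&\ge(1-\theta)F^*+\tau\log\det(I-Z).\end{aligned}$$

The function
$$\frac{-z-\log(1-z)}{z^2}=\int_0^1\frac{t\,dt}{1-tz}$$
is increasing on $z<1$. At $z=1-\theta$ it is at most $(1-\theta)^{-2}\log(1/\theta)$. Summing over the eigenvalues of $Z$, and using $\sum_e(R_e^*)^2\le T$ and $D_v\ge\Delta$, we obtain
$$-\tau\log\det(I-Z)\le\frac{\tau\|Z\|_F^2}{(1-\theta)^2}\log\frac1\theta\le\frac{2\tau T}{\lambda^2\Delta^2}\log\frac1\theta=2\theta T\log\frac1\theta.$$
With (10), this yields $F^*-\mathbb EF(\xi)\le\theta T(5+2\log(1/\theta))\le3\theta T\log(1/\theta)$. $\square$

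#### Dependence on the endpoint weights

Fix $e=\{u,i\}$ and all weights other than $\xi_u,\xi_i$. For $v\in e$, let
$$\nu_v=\frac1{D_v}\sum_{w\sim v,\ w\notin e}\xi_w.$$
Let $\mathcal G_e$ be the event that $\nu_u\le2$ and $\nu_i\le2$. It does not depend on $\xi_u$ or $\xi_i$. Define
$$g_e(s_u,s_i)=\hat r_e-X^*_e,\qquad(s_u,s_i)\in[0,1]^2.$$
If an endpoint is a hub, $g_e$ is constant in the corresponding variable.

Delete the loss term of $e$. Let $A$ be the set of non-hub endpoints of $e$, and now let $S=\mathcal K\setminus A$. This set does not depend on $(s_u,s_i)$. Put $y_v=(\langle x_v,x_w\rangle)_{w\in S}$ for $v\in e$. We claim three things:

- the Gram matrix $K_S$ minimizes $\Phi_S+\sum_{v\in A}\xi_vc_v$;
- for $v\in A$, the vector $y_v$ is the minimizer in (7);
- the prediction is
$$\hat r_e=y_u^\top K_S^{-1}y_i. \tag{11}$$

If $v\in A$ is new, then $x_v$ lies in the span of $\{x_w:w\in S\}$. On this span, (4) is exactly (7). If $v\in A$ is a key, we eliminate it as in Lemma 1.

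The right side of (11) is the dot product of the projections of $x_u$ and $x_i$ onto that span. So (11) holds whenever one endpoint is new or a hub. If both are non-hub keys, eliminate $i$ first. Since $e$ is deleted, the coordinate $K_{ui}$ of its column appears only in the quadratic form of (7). Minimizing over this coordinate gives $K_{ui}=y_u^\top K_S^{-1}y_i$ and reduces the form to $y_i^\top K_S^{-1}y_i$. Eliminating $u$ then completes the proof of the claim.

By (8) and (9),
$$y_v^\top K_S^{-1}y_v\le\begin{cases}\nu_v/\lambda,&v\in A,\\(\theta^{-1}+\nu_v)/\lambda,&v\text{ a hub}.\end{cases} \tag{12}$$
Both bounds are at most $\sqrt\delta\,(1+\nu_v)$. Therefore, whether or not $\mathcal G_e$ holds,
$$\sup_{[0,1]^2}g_e^2\le4\delta(1+\nu_u)(1+\nu_i). \tag{13}$$

**Lemma 3.** *On $\mathcal G_e$, the function $g_e$ extends holomorphically to $|s_u|,|s_i|<\varrho$, where $\varrho=1/(128\theta)\ge2$. The extension satisfies $|g_e|\le6\sqrt\delta$.*

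*Proof.* Let $K_0$ minimize $\Phi_S$, and let $\phi_w$ be the columns of $K_0^{1/2}$. Write $K_S=K_0^{1/2}(I+W)K_0^{1/2}$. The loss is quadratic and the gradient vanishes at $W=0$, so
$$\tau^{-1}\big[\Phi_S(K_S)-\Phi_S(K_0)\big]=\tfrac12\langle W,\mathcal QW\rangle+\operatorname{tr}W-\log\det(I+W).$$
Here $\mathcal Q$ is a positive semidefinite operator on symmetric matrices.

Write $y_v=K_0^{1/2}(I+W)b_v$, so that $\hat r_e=b_u^\top(I+W)b_i$. For $v\in A$, define
$$H_v=\frac1{\lambda D_v}\sum_w\xi_w\phi_w\phi_w^\top,\qquad m_v=\frac1{\lambda D_v}\sum_w\xi_wr_{vw}\phi_w,$$
where $w$ runs over the remaining neighbors of $v$ in $S$. The normal equation of (7) is $(I+H_v+H_vW)b_v=m_v$. Equivalently,
$$b_v(W)=(I+\Pi_vW)^{-1}b_v^0,\qquad\Pi_v=(I+H_v)^{-1}H_v,\qquad b_v^0=(I+H_v)^{-1}m_v.$$
For a hub, the first formula holds with $\Pi_v=0$ and $b_v^0=\phi_v$. In all cases $\|\Pi_v\|\le1$. By (12) at $s_u=s_i=0$, we have $\|b_v^0\|^2\le3\sqrt\delta$, and $\|b_v^0\|^2\le2/\lambda$ if $v\in A$.

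The gradient of $c_v$ in $W$ is $-\lambda D_vb_vb_v^\top$. For $v\in A$ we have $\lambda\xi_vD_v/\tau=2\lambda\theta s_v$. The stationarity condition for $W$ is therefore
$$W=(\mathrm{Id}+\mathcal Q)^{-1}\Big[W^2(I+W)^{-1}+\sum_{v\in A}2\lambda\theta s_v\,b_v(W)b_v(W)^\top\Big]. \tag{14}$$

Consider (14) for complex $s_v$ with $|s_v|<\varrho$ and complex symmetric $W$ with $\|W\|_F\le1/8$. We have the following bounds:

- $(\mathrm{Id}+\mathcal Q)^{-1}$ does not increase the Frobenius norm;
- $\|(I+W)^{-1}\|\le8/7$ and $\|(I+\Pi_vW)^{-1}\|\le8/7$;
- $2\lambda\theta|s_v|\,\|b_v^0\|^2\le4\theta\varrho=1/32$ for $v\in A$.

The right side of (14) thus has Frobenius norm at most
$$\tfrac1{64}\cdot\tfrac87+\tfrac2{32}\big(\tfrac87\big)^2<\tfrac18.$$
Since $W^2(I+W)^{-1}=\sum_{j\ge2}(-W)^j$, its Lipschitz constant in $W$ is at most
$$\big[\big(\tfrac87\big)^2-1\big]+\tfrac2{32}\cdot2\big(\tfrac87\big)^3<\tfrac12.$$

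Iteration from $W=0$ therefore converges uniformly in $(s_u,s_i)$. The iterates are holomorphic, so the limit is too. For $(s_u,s_i)\in[0,1]^2$ the limit is real and $I+W\succ0$. It is a stationary point of a strictly convex objective, and hence its minimizer. Finally,
$$\big|b_u^\top(I+W)b_i-X_e^*\big|\le\tfrac98\big(\tfrac87\big)^2\cdot3\sqrt\delta+\sqrt\delta\le6\sqrt\delta.\qquad\square$$

#### Withholding one rating

**Lemma 4.** *We have*
$$\mathbb E\sum_{e=\{u,i\}\in\Omega}\mathbf 1_{\mathcal G_e}\,\xi_u\xi_i\,g_e(s_u,s_i)^2\le7T\theta\log\frac1\theta.$$

*Proof.* Suppose that $\mathcal G_e$ holds and both endpoints are keys. Let $K(\omega)$ minimize (3) when the loss term of $e$ has weight $\omega\in[0,\xi_u\xi_i]$. Then $K_e(0)=\hat r_e$ and $K_e(\xi_u\xi_i)=\hat K_e$.

Let $J$ have entries $1/2$ at $(u,i)$ and $(i,u)$, and zeros elsewhere. Differentiating the optimality condition and using (6),
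$$\frac{d}{d\omega}(r_e-K_e)=-2\chi\,(r_e-K_e),\qquad 0\le\chi=\langle J,\mathcal H^{-1}J\rangle\le\frac{K_{uu}K_{ii}}\tau.$$
For $v\in e$ we have $N_v\le2D_v+2\Delta/\delta\le3D_v$. By (9) and (5), $\xi_vK_{vv}\le(1+6\theta)\tau/(\lambda\Delta)$ for every $\omega$. Hence
$$\int_0^{\xi_u\xi_i}2\chi\,d\omega\le2(1+6\theta)^2\theta\le3\theta.$$
It follows that $|\hat r_e-\hat K_e|\le(e^{3\theta}-1)|r_e-\hat K_e|\le4\theta|r_e-\hat K_e|$. Thus
$$g_e^2\le2(\hat K_e-X_e^*)^2+32\theta^2(r_e-\hat K_e)^2.$$
Multiply by $\xi_u\xi_i$, sum over $e$, and apply Lemma 2. $\square$

#### Extrapolation to weight zero

For a function on $[0,1]^2$, write $\|g\|_2^2=\int_0^1\!\int_0^1g(s,t)^2\,4st\,ds\,dt$.

**Lemma 5.** *Let $\varrho\ge2$. Let $g$ be holomorphic and bounded by $B$ on $|s|,|t|<\varrho$, and real on $[0,1]^2$. For every integer $k\ge1$,*
$$\sup_{[0,1]^2}|g|\le65k^4\big(\|g\|_2+8B\varrho^{-k}\big).$$

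*Proof.* Let $p$ be a real polynomial of degree less than $k$, and let $P=\sup_{[0,1]}|p|$. Markov's inequality states that $|p'|\le2k^2P$ on $[0,1]$. So $|p|\ge P/2$ on a subinterval of length $1/(4k^2)$. The measure $2s\,ds$ gives this interval mass at least $1/(16k^4)$. Hence
$$P^2\le64k^4\int_0^1p(s)^2\,2s\,ds.$$
Apply this in each variable. A bivariate polynomial $p$ of degree less than $k$ in each variable then satisfies $\sup_{[0,1]^2}|p|\le64k^4\|p\|_2$.

By Cauchy's estimate, the coefficient of $s^jt^l$ in $g$ has modulus at most $B\varrho^{-j-l}$. Let $p$ consist of the terms with $j,l<k$. Then $|g-p|\le\eta:=8B\varrho^{-k}$ on $[0,1]^2$. Therefore $\sup|g|\le\eta+64k^4(\|g\|_2+\eta)$. $\square$

#### Conclusion

Condition on the weights outside $e$. By the definition of the weights, the conditional expectation of $\xi_u\xi_i\,g_e(s_u,s_i)^2$ is exactly $\|g_e\|_2^2$. This also holds when an endpoint is a hub.

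The value of $k$ in Theorem 1 gives $\varrho^{-k}\le1/\delta$. So, on $\mathcal G_e$, Lemmas 3 and 5 imply
$$\sup g_e^2\le2\cdot65^2k^8\big(\|g_e\|_2^2+48^2\theta^2\big).$$
By Lemma 4,
$$\frac1T\sum_e\mathbb E\big[\mathbf 1_{\mathcal G_e}\sup g_e^2\big]=O\Big(k^8\theta\log\frac1\theta\Big). \tag{15}$$

It remains to treat the complement of $\mathcal G_e$. Each $\nu_v$ is a sum of independent variables in $[0,2/\delta]$ and has mean at most one. Hence $\mathbb E(1+\nu_v)^2\le5$, and Chernoff's bound gives $\Pr(\nu_v>2)\le e^{-\delta/6}$. The graph is bipartite, so $\nu_u$ and $\nu_i$ are independent. By (13) and Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{\mathcal G_e^c}\sup g_e^2\big]\le20\delta\sqrt{2e^{-\delta/6}}\le\delta^{-1/2}\le\theta.$$

Adding this to (15) gives
$$\frac1T\sum_e\mathbb E\sup_{[0,1]^2}g_e^2=O\Big(k^8\theta\log\frac1\theta\Big).$$
Each supremum bounds $(\hat r_e-X_e^*)^2$ and is independent of the weights of the endpoints of $e$. Both assertions of Theorem 1 follow. $\blacksquare$

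### B.2 Proof of Corollary 1

Let $L=\log(4d/\epsilon)$. Then $\theta=12\epsilon^2/(\sqrt{C'}L^9)$, while $k$ and $\log(1/\theta)$ are both $O(L+\log C')$. For large $C'$, Theorem 1 applies and its bound is at most $\epsilon^2/81$. By (2) and Cauchy–Schwarz, the mean squared error is at most
$$L_d+\frac\epsilon3+\frac{2\epsilon}9+\frac{\epsilon^2}{81}\le L_d+\frac{2\epsilon}3.$$

Now let $G$ have $m$ rows and independent $N(0,1/m)$ entries. For all $x,y$,
$$\mathbb E\big|\langle Gx,Gy\rangle-\langle x,y\rangle\big|\le\sqrt{2/m}\,\|x\|\|y\|.$$
With $e$ withheld, (8) and (9) give $\|x_v\|^2\le\sqrt\delta\,(a_v+\nu_v)$ for $v\in e$. Here $a_v=1/s_v$ for a non-hub key, and $a_v=1$ otherwise. The bounds for the two endpoints are independent, and $\mathbb E\sqrt{a_v+\nu_v}\le3$. Hence $\mathbb E\|x_u\|\|x_i\|\le9\sqrt\delta$.

Clipping does not increase the squared loss, and it makes the loss $4$-Lipschitz in the prediction. Projection therefore costs at most $36\sqrt{2\delta/m}$. This is at most $\epsilon/3$ for some $m=O(\delta/\epsilon^2)$. $\blacksquare$

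### B.3 Proof of Theorem 2

Take $n/(2\Delta)$ disjoint complete bipartite blocks, each with $\Delta$ users and $\Delta$ items. Divide the items of each block into $d$ equal groups, numbered $1,\dots,d$. Give every user $u$ independent uniform signs $\sigma_{u1},\dots,\sigma_{ud}$. Set $r_{ui}=\sigma_{ua}$ if $i$ belongs to a group numbered $a$. The full rating matrix has rank at most $d$.

Call an edge $\{u,i\}$ *hidden* if $u$ is new and the group of $i$ in its block contains no key. Its rating is then independent of all ratings with a key endpoint. Any prediction for it has expected squared error at least one.

A key user prevents $\Delta\le\Delta^2/d$ edges from being hidden, and a key item prevents $\Delta^2/d$. Since $T=n\Delta/2$, the hidden edges form a fraction at least $1-2\Delta|\mathcal K|/(nd)$. Taking expectations proves the claim. $\blacksquare$

### B.4 Proof of Theorem 3

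Each user has an independent uniform feature $(a,j)\in[b]^2$. Each item has an independent uniform feature $Z\subseteq[b]$. For a user embedding $p\in\{\pm1\}^b$ and an item embedding $q\in\{\pm1\}^b$, the backbone predicts
$$f(p,q)=p_j\,q_a\prod_{l\in Z}p_l.$$

Draw $\sigma\in\{\pm1\}^{b\times b}$ uniformly. A user with feature $(a,j)$ gives every item the rating $\sigma_{aj}$. These ratings are fitted exactly if that user takes $p_l=\sigma_{al}$ for all $l$, and each item takes $q_{a'}=\prod_{l\in Z}\sigma_{a'l}$ for all $a'$.

Fix a new user and a new item. Condition on the randomness of the scheme, on the features of the keys, on the ratings of the key users, and on the new user's feature $(a,j)$. With probability at least $1/2$, no key user has this feature. In that case $\sigma_{aj}$ is a uniform sign, independent of $Z$ and of the item's embedding $q$.

The user's embedding is $p^+$ or $p^-$ according to this sign, and neither vector depends on $Z$. If $p^+=p^-$, the two possible predictions always agree. Otherwise $\prod_{l\in Z}p_l^+p_l^-$ is a uniform sign, so they agree with probability $1/2$. Whenever they agree, the prediction is wrong with probability $1/2$. The error probability is therefore at least $\frac12\cdot\frac12\cdot\frac12=\frac18$. $\blacksquare$
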